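# The minimax effective sample size for robust estimation with complex survey design

Claude

*Autonomous unpublished manuscript*

## Abstract

A stratified cluster sample is usually treated as a simple random sample whose size has been divided by the design effect. We determine when this rule is valid for robust estimation in an arbitrary model, and what replaces it otherwise. Consider $H$ equal strata with $n$ clusters each, clusters of $m$ units, a design effect of at most $\nu$, and $o$ outlying clusters, with $o/n$ bounded below $1/2$. Over families of $M$ distributions, the worst minimax squared Hellinger error is of the order
$$\min\left\{1,\ \frac{e^{\kappa}-1}{H\ell},\ \frac{\kappa}{H\log(1+\ell)}\right\},\qquad \ell=\frac m\nu,\quad \kappa=\frac{\log M+o}{n-2o}.$$
Thus a cluster is worth $m/\nu$ observations when every stratum has about $\log M$ clusters or more. With fewer clusters, its worth can fall exponentially to $\log(1+m/\nu)$. A new sequential elimination estimator attains this order without knowledge of the design effect, and it is robust to misspecification. The lower bound holds in a logistic regression with one nonzero coefficient and design effect exactly one.

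## 1 Introduction

Large surveys select clusters within strata, and the units of a cluster depend on one another in a way that the analyst seldom knows. The standard response is to specify only two moments. Variances are multiplied by a design effect, or equivalently the sample size is divided by it (Kish, 1965; Rao and Scott, 1992). Quasi-likelihood inference for the polytomous logistic regression (PLR) model rests on this principle (Binder, 1983; Morel, 1989).

Castilla, Ghosh, Martín and Pardo (2019) asked whether the same two moments can support robust inference. They proposed minimum density power divergence (DPD) estimators and proved their asymptotic normality. In their simulations the Hellinger distance was preferable under contamination, but only for weak intra-cluster correlation. Other divergence methods for surveys are given by Castilla and Chocano (2021) and Kepplinger and Vidyashankar (2025). These results concern a fixed parametric model and a growing sample.

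For independent observations there is a theory that covers every model. From $N$ observations, one can select among any $M$ distributions with squared Hellinger error of order $(\log M)/N$, plus a multiple of the misspecification error (Birgé, 2006; Baraud and Birgé, 2018). Medians of means extend such results to two-moment assumptions once there are about $\log M$ independent groups (Lerasle and Oliveira, 2011; Lerasle, 2019). Rates with outlying groups are also known for particular problems (Qiao and Valiant, 2018; Tian et al., 2026). Many surveys, however, have only a few clusters per stratum.

In this paper we find the counterpart of $(\log M)/N$ for any numbers of strata, clusters and units. For $\kappa\lesssim1$, the upper bound could be obtained with medians of means. The main contributions are the exact exponent beyond that range and the matching lower bounds. A union bound over median tests gives $M^{2/n}$ where the answer is $M^{1/n}$, so a different estimator is needed.

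The design is described in Section 2. The estimator and its risk bound are presented in Section 3, and their optimality in Section 4. Section 5 contains two examples and Section 6 some concluding remarks. Proofs are collected in Appendix A.

## 2 Stratified Cluster Samples and the Design Effect

The population distribution of a unit is $P=\sum_{h=1}^H W_hP_h$, where the stratum shares $W_h$ are known. Stratum $h$ provides $n_h$ clusters, and $Q_{hi}$ is the empirical distribution of the $m_{hi}$ units in its $i$-th cluster. We write $Qf=\int f\,dQ$. The clusters are independent and, for some $\ell\ge1$ and every bounded $f$,
$$\mathrm E[Q_{hi}f]=P_hf,\qquad \mathrm{Var}[Q_{hi}f]\le \frac{\mathrm{Var}_{P_h}(f)}{\ell}.\tag{1}$$
Nothing else is assumed about dependence within a cluster.

For categorical data, (1) holds with $\ell=\min m_{hi}/\nu_{hi}$ if the counts have covariance $\nu_{hi}m_{hi}(\mathrm{diag}(\boldsymbol\pi_h)-\boldsymbol\pi_h\boldsymbol\pi_h^T)$. This is the overdispersed multinomial scheme used by Castilla et al. (2019).

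Let
$$n=\min_h n_h,\qquad \omega=\max_h W_h/n_h.$$
The design is *balanced* if $W_h=1/H$ and $n_h=n$ for all $h$. In that case $n\omega=1/H$, and Kish's effective sample size is $\ell/\omega=Hn\ell$.

After the sample has been drawn, at most $o$ clusters are replaced by arbitrary ones, possibly chosen in view of all the data. Throughout, $o\le\varepsilon n$ for a fixed $\varepsilon<1/2$.

The model is a family $\{P_\theta:\theta\in\Theta\}$ of $M\ge2$ distributions, which need not contain $P$. Infinite models are handled through finite nets. With densities taken with respect to a common measure, the squared Hellinger distance is
$$d^2(P,P_\theta)=\frac12\int(\sqrt p-\sqrt{p_\theta})^2.$$
Finally, let
$$\Phi(\kappa)=\min\left\{\frac{e^\kappa-1}{\ell},\ \frac{\kappa}{\log(1+\ell)}\right\}.$$

## 3 The Sequential Elimination Estimator

Two candidates are compared through the bounded function of Baraud and Birgé (2018),
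$$\psi_{\theta\theta'}=\frac{\sqrt{p_{\theta'}}-\sqrt{p_\theta}}{\sqrt{p_{\theta'}}+\sqrt{p_\theta}},\qquad 0/0=0.$$
Given a list $\mathcal C$ of candidates and an odd number of measures $Q_j$, the *tournament winner* is an element of
$$\arg\min_{\theta\in\mathcal C}\ \max_{\theta'\in\mathcal C}\ \operatorname{median}_j\,Q_j\psi_{\theta\theta'}.$$

Tournaments will be used only on short lists. To produce these lists, each new group of clusters reduces the weight of the candidates that lose to many others.

**Definition 1 (Elimination).** Given measures $Q_1,\dots,Q_r$ and $\tau\ge\max(r,3)$, put
$$A=e^{2\tau},\quad K=18(MA^6)^{1/r},\quad b=\left\lceil\frac{\log A}{\log K}\right\rceil,\quad L=\frac{K^b}{A},\quad u=r-4b+3.$$
Let $(K_i,b_i)=(K,b+1)$ for $i\le u-2$, and $(K_i,b_i)=(L,b)$ for $i\ge u-1$. Start from the uniform distribution $\mu_1$ on $\Theta$. For $i=1,\dots,u$:

a) Draw $\lceil\tau K_i\rceil$ independent candidates from $\mu_i$. Record their tournament winner based on $Q_i,\dots,Q_{i+2b_i-2}$.

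b) Set $D_i(\theta)=\mu_i\{\theta':Q_i\psi_{\theta\theta'}\ge0\}$ and
$$\mu_{i+1}(\theta)\propto\frac{\mu_i(\theta)}{(1+K_iD_i(\theta))^2}.$$

Finally, add $\lceil\tau L\rceil$ independent draws from $\mu_{u+1}$ to the recorded winners. Return the tournament winner of this list based on the last $2b-1$ measures.

Since $K^{4(b-1)}<A^4\le K^r$, we have $u\ge0$. Also $1\le L<K$.

**Definition 2 (The estimator).** Fix $t\ge1$ and let
$$B=\min\{n,\ 3o+\lceil\log M+12t\rceil\},\qquad r=B-2o,\qquad \tau=t+r+1+\log\binom Br.$$
Form $B$ disjoint groups, each with $g_h=\lfloor n_h/B\rfloor$ clusters from every stratum $h$. The measure of a group is $\sum_h(W_h/g_h)\sum_iQ_{hi}$, where $i$ runs over its clusters. For each set $S$ of $r$ groups, let $\widehat\theta_S$ be the result of Definition 1.

Choose a set $T$ of $B-o$ groups that minimizes the Hellinger diameter of $\{P_{\widehat\theta_S}:S\subseteq T\}$. The *sequential elimination estimator* $\widehat P$ is any member of this set.

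The estimator does not depend on $\ell$.

### 3.1 Risk bound and application to the PLR model

**Theorem 3.** *Assume (1), and let $\kappa_t=(\log M+o+12t)/(n-2o)$. With probability at least $1-e^{-t}$,*
$$d^2(P,\widehat P)\le C\left\{\min_\theta d^2(P,P_\theta)+n\omega\,\Phi(\kappa_t)\right\},$$
*where $C$ depends only on $\varepsilon$.*

If $n\ge\log M+t$, the last term is at most a multiple of $(\log M+o+t)\omega/\ell$. This is the bound for independent sampling, evaluated at Kish's size.

Consider now a PLR model with $p$ coefficients and any number of response categories. The covariates lie in $[-1,1]$ and have a known population distribution, and they may vary within clusters. Let $P_{\boldsymbol\beta}$ be the joint law of covariates and response. Let $\mathcal B$ be the set of vectors with at most $s\ge1$ nonzero entries, each of absolute value at most $R\ge1$.

**Corollary 4.** *Let $N\ge\max(2,\ell/\omega)$ and $n\ge s\log(pRN)+t$. Applied to a grid in $\mathcal B$, the estimator satisfies, with probability at least $1-e^{-t}$,*
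$$d^2(P,P_{\widehat{\boldsymbol\beta}})\le C\left\{\inf_{\boldsymbol\beta\in\mathcal B}d^2(P,P_{\boldsymbol\beta})+\frac{s\log(pRN)+o+t}{\ell/\omega}\right\}.$$

**Remark 5.** When $o=0$, only density ratios are used, so the covariate distribution need not be known.

Misclassification of individual units is also covered. Suppose each response passes independently through a fixed random mechanism that changes it with probability at most $\varepsilon'$. If $\ell\le\min m_{hi}$, the law of total variance shows that (1) holds for the perturbed population. Its squared distance from the original population is at most $\varepsilon'$.

## 4 Lower Bounds and the Effective Sample Size

For balanced designs, define the minimax error of a family as the least bound on $d^2(P,\widehat P)$ that some estimator guarantees with probability $0.9$. The guarantee must hold for every $P$ in the family, every design satisfying (1), and every replacement of $o$ clusters. Let $\mathcal R$ be the supremum of this error over families of at most $M$ distributions.

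**Theorem 6.** *For all $H,n,\ell\ge1$, $M\ge2$ and $o\le\varepsilon n$,*
$$\mathcal R\asymp\min\left\{1,\ \frac{\Phi(\kappa)}H\right\},\qquad \kappa=\frac{\log M+o}{n-2o},$$
*with constants depending only on $\varepsilon$.*

For $o=0$, we may equate $\Phi(\kappa)/H$ with $(\log M)/N$ and solve for $N$. This gives the worth $N/(Hn)$ of one cluster, up to constants.

| Clusters per stratum | Worth of a cluster |
|---|---|
| $n\ge\log M$ | $\ell$ |
| $\log M/\log(1+\ell)\le n\le\log M$ | $\ell\,M^{-1/n}(\log M)/n$ |
| $n\le\log M/\log(1+\ell)$ | $\log(1+\ell)$ |

The regime depends on the number of clusters per stratum, and not on their total number. Each outlying cluster removes two clusters from the exponent, as in the Singleton bound of coding theory.

Theorem 6 follows from Theorem 3 and the case $v=1$ of the next result, which also shows that no fixed number of additional moments restores Kish's rule. A design has *strength $2v$* if every cluster has $m$ units, and any $2v$ or fewer of them are independent with law $P_h$. Its design effect is then exactly one. Repeating every unit $\nu$ times gives design effect exactly $\nu$.

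**Theorem 7.** *If only balanced designs of strength $2v$ are allowed, then*
$$\mathcal R\asymp\min\left\{1,\ \frac{e^{\kappa/v}-1}{Hm},\ \frac{\kappa}{H\log(1+m)}\right\},$$
*with constants depending only on $\varepsilon$ and $v$. The upper bound is attained by the estimator of Definition 2. The lower bound holds for a family of logistic regressions with one nonzero coefficient.*

That family lives on a table with about $M$ cells. One might therefore hope that a table with $D$ cells needs only about $\log D$ clusters. Every model on such a table has an $\eta$-net of size at most $(3/\eta)^D$, so order $D\log(2Hn\ell)$ clusters per stratum always suffice. The exponent of $D$ cannot be lowered.

**Theorem 8.** *For every $\gamma>0$ there is $c>0$ with the following property. Along a sequence $D\to\infty$, there are models on $D$ cells, and unstratified designs of strength two with $n\ge D^{1-\gamma}$ clusters of size $m$, such that:*

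a) *a simple random sample of size at most $nm/D^c$ identifies $P$ with probability tending to one;*

b) *every estimator based on the clusters has, for some $P$ in the model, $d^2(P,\widehat P)\ge1/8$ with probability tending to one.*

## 5 Illustrative Examples

### 5.1 Aliased interactions

Suppose a binary response depends on one of the $2^{100}$ interactions of 100 balanced binary factors, with logistic coefficient one. Any two of these models have Hellinger affinity at most $0.95$. Maximum likelihood on 1,500 independent units therefore finds the interaction with error probability at most $2^{100}(0.95)^{1500}<0.001$.

Now let a cluster consist of the $2^{20}-1$ nontrivial combinations, modulo two, of 20 random factor settings. Its units are pairwise independent. Four clusters contain over four million units with design effect one. Yet their settings span at most 80 dimensions, so at least $2^{20}$ interactions, including the true one, have identical likelihoods.

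### 5.2 Comparison with minimum DPD estimators

Having enough clusters does not make every robust estimator efficient. Take $H=1$, $m=M=n\ge32$ and categories $0,1,\dots,n$. Let $P_s$ give probability $1/(4n)$ to category $s\geq 1$, probability $1/(8n)$ to every other nonzero category, and the rest to $0$. For every tuning parameter $\lambda\ge0$, the minimum DPD estimator selects the most frequent nonzero category. So does the minimum Hellinger distance estimator.

Let $U$ be uniform on $\{1,\dots,n\}$ and $\alpha=4/n$. With probability $\alpha$, a cluster consists of $m$ copies of one draw from $U$. Otherwise it is multinomial with probabilities $(P_s-\alpha U)/(1-\alpha)$. For $P_sf=0$, the inequality $U\le8P_s$ gives
$$\mathrm{Var}[Qf]\le\alpha Uf^2+\frac{\alpha^2(Uf)^2}{1-\alpha}+\frac{P_sf^2}m\le\frac{65}{n}P_sf^2.$$

The count of category $s$ has mean $n/4$, so it is below $n$ with probability at least $3/4$. With probability above $0.97$, some cluster consists of $n$ copies of another nonzero category. All these estimators thus have squared error of order $1/n$ with probability above $0.7$. Theorem 3 gives $O(n^{-2}\log n)$.

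## 6 Concluding Remarks

Dividing by the design effect is justified for robust estimation in every model whose entropy does not exceed the number of clusters per stratum. Beyond that point, Theorem 6 gives the largest possible loss up to constants.

The theorem describes the worst family of a given size, and regular parametric models can need far fewer clusters. A characterization for each individual model remains open. The constants have not been optimized, and the estimator is not computationally efficient in general.

## A Appendix

Write $d(\theta)=d(P,P_\theta)$ and $a=2B\omega$. In the three lemmas, the $Q_j$ are the group measures before contamination. They are independent and have mean $P$. Since $g_h\ge n_h/(2B)$, every cluster has weight at most $a$ in its group. By (1),
$$\mathrm{Var}[Q_jf]\le aPf^2/\ell.\tag{2}$$

The first lemma is due, with other constants, to Baraud and Birgé (2018).

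**Lemma 9.** *We have $P\psi_{\theta\theta'}\le\frac52d^2(\theta)-\frac14d^2(\theta')$ and $P\psi_{\theta\theta'}^2\le2(d(\theta)+d(\theta'))^2$.*

**Proof.** Put $\psi=\psi_{\theta\theta'}$, $y=\sqrt p$ and $z=(\sqrt{p_\theta}+\sqrt{p_{\theta'}})/2$. Since $2\psi z=\sqrt{p_{\theta'}}-\sqrt{p_\theta}$,
$$\int\psi z^2=0,\qquad \int2\psi z(y-z)=d^2(\theta)-d^2(\theta').$$
Both $\|y-z\|_2$ and $\|\psi z\|_2$ are at most $(d(\theta)+d(\theta'))/\sqrt2$. Expanding $y^2$ around $z$ and using $|\psi|\le1$, we get
$$P\psi\le d^2(\theta)-d^2(\theta')+\tfrac12(d(\theta)+d(\theta'))^2.$$
The first claim follows from $d(\theta)d(\theta')\le d^2(\theta)+d^2(\theta')/4$. The second follows from $\|\psi y\|_2\le\|\psi z\|_2+\|y-z\|_2$. ∎

**Lemma 10.** *Suppose that*
$$\eta^2\ge1024\,a\min\left\{\frac K\ell,\ \frac{\log(4K)}{\log(1+\ell)}\right\}.\tag{3}$$

a) *If $d(\theta)\le\eta$, then for every $\theta'$ and $j$,*
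$$\Pr\left(Q_j\psi_{\theta\theta'}>3\eta^2-d^2(\theta')/8\right)\le\frac1{4K}.$$

b) *Suppose a fixed list $\mathcal C$ contains some $\theta$ with $d(\theta)\le\eta$. Then its winner $\widehat\theta$ based on $2j-1$ groups satisfies $d(\widehat\theta)\le7\eta$, except with probability $|\mathcal C|K^{-j}$.*

**Proof.** Let $\sigma^2=\eta^2+d^2(\theta')$. By Lemma 9, the event in a) requires a deviation above the mean of at least $y=\sigma^2/8$. By Lemma 9 and (2), the variance is at most $V=4a\sigma^2/\ell$. Chebyshev's inequality bounds the probability by $256a/(\ell\eta^2)$.

The centered cluster contributions are independent and at most $2a$. Bennett's inequality therefore gives the second bound
$$\exp\left\{-\frac y{4a}\log\Big(1+\frac{2ay}V\Big)\right\}=\exp\left\{-\frac{\sigma^2}{32a}\log\Big(1+\frac\ell{16}\Big)\right\}\le(1+\ell)^{-\eta^2/(512a)}.$$
Under (3), one of the two bounds is at most $1/(4K)$.

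For b), let $F(\theta,\theta')$ be the median statistic, which is antisymmetric. It exceeds the threshold in a) with probability at most $\binom{2j-1}j(4K)^{-j}\le K^{-j}$. If this happens for no $\theta'\in\mathcal C$, then
$$\frac{d^2(\widehat\theta)}8-3\eta^2\le F(\widehat\theta,\theta)\le\max_{\theta'\in\mathcal C}F(\theta,\theta')\le3\eta^2.$$
Hence $d^2(\widehat\theta)\le48\eta^2$. ∎

The next proof shows that either good candidates become frequent enough to be drawn, or the weight of the best candidate keeps growing. Random lists serve a similar purpose in the hypothesis selection method of Gopi et al. (2020).

**Lemma 11.** *If (3) holds and $\min_\theta d(\theta)\le\eta$, the result of Definition 1 satisfies $d(\widehat\theta)\le245\eta$ with probability at least $1-2e^{-\tau}$.*

**Proof.** *Normalizing constants.* For any $\theta,\theta'$, equal or not, at least one of $Q_i\psi_{\theta\theta'}$ and $Q_i\psi_{\theta'\theta}$ is nonnegative. The set $E=\{D_i\le x\}$ therefore satisfies
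$$\mu_i(E)^2\le2\int_ED_i\,d\mu_i\le2x\,\mu_i(E).$$
Thus $\mu_i(D_i\le x)\le2x$, and
$$\int\frac{d\mu_i}{(1+K_iD_i)^2}\le\int_0^\infty\frac{2\,dx}{(1+K_ix)^2}=\frac2{K_i}.\tag{4}$$
At most three of $K_1,\dots,K_{u+1}$ equal $L$, so
$$\prod_{i=1}^{u+1}K_i\ge K^{r-4(b-1)}\left(\frac LK\right)^3=\frac{K^r}{K^{b-1}A^3}\ge\frac{K^r}{A^4}=18^rMA^2.\tag{5}$$

*Good candidates become frequent.* Fix $\theta_0$ with $d(\theta_0)\le\eta$, and let $G=\{\theta:d(\theta)\le5\eta\}$. Let $I$ be the first $i\le u+1$ with $\mu_i(G)\ge1/K_i$, and let $I=\infty$ if there is none. Both $\mu_i$ and the event $\{I>i\}$ are determined by $Q_1,\dots,Q_{i-1}$.

For $\theta'\notin G$, Lemma 10 a) gives $\Pr(Q_i\psi_{\theta_0\theta'}\ge0)\le1/(4K)$. Hence, on $\{I>i\}$,
$$\mathrm E[1+K_iD_i(\theta_0)\mid Q_1,\dots,Q_{i-1}]\le1+K_i\mu_i(G)+\frac{K_i}{4K}\le3.$$
So $Z=\prod_{i\le u}(1+K_iD_i(\theta_0))$ satisfies $\mathrm E[Z;\,I=\infty]\le3^r$. On $\{I=\infty\}$, (4) gives
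$$\frac1{K_{u+1}}>\mu_{u+1}(\theta_0)\ge\frac1{MZ^2}\prod_{i\le u}\frac{K_i}2.$$
By (5), this forces $Z>3^rA$. Markov's inequality yields $\Pr(I=\infty)\le1/A$.

*A good candidate survives.* Condition on the preceding groups and on $I=i$. The draws from $\mu_i$ miss $G$ with probability at most $e^{-\tau}$. Suppose they do not miss it and $i\le u$. Their tournament uses groups that are independent of the list. By Lemma 10 b), its winner is within $35\eta$ of $P$, except with probability $\lceil\tau K_i\rceil K^{-b_i}\le2\tau/A$. If $i=u+1$, a member of $G$ enters the final list directly.

The final list depends on the data only through $Q_1,\dots,Q_{r-2b+1}$, so it is independent of the last $2b-1$ groups. Lemma 10 b), applied with $35\eta$, gives $d(\widehat\theta)\le245\eta$ except with probability $(r+2\tau)/A$.

Since $\tau\ge\max(r,3)$, the total failure probability is at most
$$e^{-\tau}+(1+5\tau)e^{-2\tau}\le2e^{-\tau}.\qquad∎$$

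### Proof of Theorem 3

Let $\eta^2$ be the larger of $\min_\theta d^2(\theta)$ and the right side of (3). Apply Lemma 11 to all $\binom Br$ sets of groups before contamination. With probability at least $1-e^{-t}$, all the resulting estimates are within $245\eta$ of $P$.

Some set $T_0$ of $B-o$ groups is unaltered, and its estimates have diameter at most $490\eta$. The same bound then holds for the selected set $T$. Since $|T\cap T_0|\ge r$, the two sets share an estimate. Therefore $d(P,\widehat P)\le735\eta$.

It remains to bound (3). Put $\Lambda=\log M+12t$. We have $B/r\le\max\{3,(1-2\varepsilon)^{-1}\}$ and $\binom Br\le(eB/r)^r$, so $K\le Ce^{\Lambda/r}$. In particular,
$$B\log(4K)\le C(o+\Lambda)\le Cn\kappa_t.$$
Moreover $BK\le Cn(e^{\kappa_t}-1)$, as the following two cases show.

- If $B=3o+\lceil\Lambda\rceil$, then $\Lambda\le r$. Hence $BK\le C(o+\Lambda)\le Cn\kappa_t$.
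- Otherwise $B=n\le3o+\Lambda$, so $\kappa_t\ge1/3$. Hence $BK\le Cne^{\kappa_t}\le C'n(e^{\kappa_t}-1)$.

Since $a=2B\omega$, the right side of (3) is at most $Cn\omega\Phi(\kappa_t)$. ∎

### Proof of Corollary 4

Round each coefficient toward zero to a multiple of $1/(sN)$. Each logit changes by at most $1/N$, and each log probability by at most $2/N$. The affinity is therefore at least $e^{-1/N}$, and the squared distance is at most $1/N\le\omega/\ell$. The grid has at most $(3p^2RN)^s$ points. Thus $\kappa_t\le C$, and Theorem 3 gives the result. ∎

### Proof of Theorems 6 and 7

*Upper bounds.* Take $t=3$. Then $\kappa_t-\kappa=36/(n-2o)$, while $\kappa\ge\log2/(n-2o)$. Hence $\kappa_t\le C\kappa$ and $e^{\kappa_t/v}-1\le C(e^{\kappa/v}-1)$. Theorem 3 now gives the upper bound of Theorem 6.

Under strength $2v$, the $2v$-th central moment of $Q_j\psi_{\theta\theta'}$ is the same as for independent units. Each unit has weight at most $a/m$. In the notation of Lemma 10, Rosenthal's inequality gives
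$$\|Q_j\psi_{\theta\theta'}-P\psi_{\theta\theta'}\|_{2v}\le C_v\left(\sqrt{a\sigma^2/m}+a/m\right).$$
By Markov's inequality, Lemma 10 holds with $\ell=m$ and with $K/\ell$ replaced by $C_vK^{1/v}/m$ in (3). The two cases in the proof of Theorem 3 give $BK^{1/v}\le Cn(e^{\kappa_t/v}-1)$. This proves the upper bound of Theorem 7.

It remains to prove the lower bound of Theorem 7. That of Theorem 6 follows on taking $v=1$ and $m=\lceil\ell\rceil$.

*The family.* Let $k=\lfloor\log_2M\rfloor$, and fix $J\le H$ and $w\in(0,1]$. A unit in the first $J$ strata is *active* with probability $w$. All other units are inactive and have covariate vector zero. An active unit has a uniform label $\xi\in\mathbb F_2^k$ and covariates $x_s=(-1)^{s\cdot\xi}$, indexed by $s\in\mathbb F_2^k$. Under $P_s$, the binary response has logit $x_s$.

For $s\ne s'$, the logits differ on half of the active units. Therefore
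$$d^2(P_s,P_{s'})=\frac{Jw}{2H}\left(1-\frac1{\cosh(1/2)}\right)\ge\frac{Jw}{20H}.\tag{6}$$

*The designs.* Activity indicators are independent, and responses are independent given the covariates. In the *independent design*, the labels are independent as well.

The *linear design* uses the BCH construction of Alon, Babai and Itai (1986). For a cluster with $N\geq 1$ active units, let $j=\lceil\log_2(N+1)\rceil$ and choose distinct nonzero $y_1,\dots,y_N\in\mathbb F_{2^j}$. Any $2v$ of the vectors
$$c_i=(y_i,y_i^3,\dots,y_i^{2v-1})\in\mathbb F_2^{vj}$$
are linearly independent. Indeed, squaring extends a binary relation among them to all powers up to $2v$, which contradicts the Vandermonde determinant.

Set $\xi_i=Uc_i$, with a new uniform binary $k\times vj$ matrix $U$ for each cluster. This design has strength $2v$, and the labels of a cluster span at most $vj$ dimensions.

*Indistinguishable pairs.* Let $\mathcal E$ be the event that $2o$ clusters can be deleted so that the remaining labels do not span $\mathbb F_2^k$. It depends only on the covariates, whose law does not involve $s$. On $\mathcal E$, choose $z\ne0$ orthogonal to the remaining labels, and split the deleted clusters into sets $O_1,O_2$ of size $o$.

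Take $s$ uniform. The contamination chooses $i\in\{1,2\}$ by a fair coin and redraws the responses in $O_i$ according to $s+z$. Given the covariates, the pairs $(s,1)$ and $(s+z,2)$ produce the same law for the data. If $\Pr(\mathcal E)\ge1/2$, then (6) shows that every estimator has, for some $s$,
$$\Pr\left(d^2(P_s,\widehat P)\ge\frac{Jw}{80H}\right)\ge\frac14.\tag{7}$$

*Choice of $J$ and $w$.* Put $r=n-2o$ and $\Gamma=2^{k/(vr)}$. Each of the following choices gives $\Pr(\mathcal E)\ge1/2$.

a) Use the independent design with $J=1$ and $w=\min\{1,(k+o)/(2nm)\}$. With probability at least $1/2$, there are fewer than $k+o$ active units. Deleting the $2o$ clusters with the most active units then leaves fewer than $k$.

b) If $\Gamma\ge8$, use the linear design with $J=1$ and $w=\min\{1,\Gamma/(8m)\}$. Let $N_1,\dots,N_r$ be the active counts of the first $r$ clusters of the first stratum. Their labels span $\mathbb F_2^k$ only if $\prod_i2(N_i+1)\ge\Gamma^r$. By Markov's inequality, this has probability at most $(2(1+mw)/\Gamma)^r\le1/2$.

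c) Let $j=\lceil\log_2(m+1)\rceil$. If $k>nvj$, use the linear design with $w=1$ and $J=\min\{H,\lfloor(k-1)/(nvj)\rfloor\}$. All the labels together then span fewer than $k$ dimensions.

Note that $e^{\kappa/v}\le C\Gamma$. If $\Gamma<8$, then $e^{\kappa/v}-1\le C(k+o)/n$. So (7), with a) or b), gives
$$\mathcal R\ge\frac cH\min\left\{1,\frac{e^{\kappa/v}-1}m\right\}.$$
If $k\le nvj$, then $\kappa/\log(1+m)\le C$, and this bound suffices. If $k>nvj$, then $k>o$, and c) gives
$$\mathcal R\ge c\min\left\{1,\frac{\kappa}{H\log(1+m)}\right\}.\qquad∎$$

### Proof of Theorem 8

We use Reed–Muller codes and their restrictions to lines. Fix $g\ge2$ with $(g-1)^2/(g(g+1))>1-\gamma$. Let $q\to\infty$ through the primes, and put $\Delta=\lfloor q^{1-1/g}\rfloor$. The polynomials of total degree at most $\Delta$ on $\mathbb F_q^g$ form a space of dimension $k=\binom{\Delta+g}g\asymp\Delta^g$.

For such a polynomial $f$, let $P_f$ be the law of $(X,f(X))$ with $X$ uniform. There are $D=q^{g+1}$ cells. By the Schwartz–Zippel lemma, two distinct polynomials agree on a fraction at most $\Delta/q\le q^{-1/g}$ of the points.

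Consider a simple random sample of size $N=g(k+1)$. It is consistent with some false polynomial with probability at most $q^kq^{-N/g}=1/q$.

A cluster consists of the $m=q$ units with covariates $X_0+yX_1$, $y\in\mathbb F_q$, where $X_0$ and $X_1$ are independent and uniform. These units are pairwise independent. Vanishing on one cluster imposes at most $\Delta+1$ linear conditions on a polynomial.

Take $n=\lfloor(k-1)/(\Delta+1)\rfloor$. For a uniform $f$, the posterior distribution is uniform on an affine space with at least $q$ elements. For large $q$, their squared distances are at least $1/2$, so an estimate has $d^2<1/8$ to at most one of them. This proves b).

Finally, $n\asymp q^{(g-1)^2/g}$ exceeds $D^{1-\gamma}$ for large $q$, and $nm/N\asymp q^{1/g}$. Hence a) holds for any $c<1/(g(g+1))$. ∎
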